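\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{result}{Result}

\begin{document}

\title{Sharp universal bounds on information per photon in scattering media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the information carried per photon through a lossless $N$-mode scattering medium, in the eigenchannel model of Byrnes and Foreman. Given only $N$ and the mean total transmittance $\bar g$, we determine every probability distribution that the channel capacity can have. We also find the exact maximum variance of the capacity and of the mutual information of a fixed source. For the capacity this strictly improves the known bounds when $N\geq3$ and $0<\bar g<(N-1)/2$, asymptotically by a factor of four when $1\ll\bar g\leq\sqrt N$. Further bounds, valid for all ensembles, use additional spectral averages. For the circular ensembles they give the mean capacity to within $O(N^{-2}\log^3N)$, whereas the error of the earlier upper bound diverges. For these ensembles we prove a central limit theorem with variance asymptotic to $\log N/(2\beta N^2)$, where $\beta$ is the Dyson index. Finally, with one photon per time slot, entangled inputs and joint measurements do not increase the capacity.
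\end{abstract}

\maketitle

\section{Introduction}

Light that has crossed tissue, fog or paint arrives as speckle. An image can often still be recovered, for instance from a measured transmission matrix \cite{Popoff}, and shaped wavefronts can be coupled to the open eigenchannels of the sample \cite{Vellekoop}. The information that survives the medium limits all such methods. Capacities of random media have accordingly been studied for antenna arrays \cite{Moustakas,Skipetrov}, multimode fibres \cite{Dar} and, recently, random bosonic channels \cite{Poplawska,Culf}. These works adopt a particular statistical model, and the information is typically a sum of contributions from separate eigenchannels.

Byrnes and Foreman \cite{BF} instead sought limits valid for every ensemble. They considered the information per photon, which is a nonlinear statistic of the transmission eigenvalues, and bounded its mean and variance using the mode number $N$ and the mean total transmittance $\bar g$. Their bounds on the mean capacity are optimal for these data. They did not determine the optimal variance, and left the upper bound on the mean mutual information to numerical optimisation. They also supported a central limit theorem by simulations and by an effective-potential argument based on Ref.~\cite{Politzer}, without finding its centring or scale.

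We strengthen their bounds in two ways. First, from the same data $N$ and $\bar g$, we characterise all possible distributions of the capacity and find the optimal variance bounds. Second, we show that the exponential of the capacity differs from a linear statistic by an explicitly bounded remainder. This gives ensemble independent bounds in terms of further spectral averages, and the resulting bound on the mean is asymptotically exact for the circular ensembles.

Section~\ref{sec:info} describes the model and the linearisation, and shows that quantum encodings of single photons obey the same limits. Section~\ref{sec:stats} treats the circular ensembles. The universal bounds, which are our main results, are in Section~\ref{sec:bounds}, and Section~\ref{sec:conc} concludes. Proofs are collected in the appendices.

\section{Information per photon in a scattering medium}\label{sec:info}

Let $t$ be the $N\times N$ transmission matrix of a lossless medium, with $N\geq2$. Let $\bt=(\tau_1,\ldots,\tau_N)$ list the eigenvalues of $t^\dagger t$, and put
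\begin{align}
\eta_j=1-\tau_j,\qquad g=\sum_j\tau_j,\qquad L=\log N .
\end{align}
Logarithms are natural. An ensemble is any probability law of $\bt$ on $[0,1]^N$. We denote ensemble means by $E$ or a bar, variances by $\sigma^2$, and write $\bar\tau=\bar g/N$ and $\|X\|_q=(E|X|^q)^{1/q}$.

In the model of Ref.~\cite{BF}, a photon enters eigenchannel $j$ with probability $p_j$. It is detected in the matching output mode with probability $\tau_j$. Otherwise the receiver records a single ``no photon'' symbol, whose total probability is $\Lambda=\sum_jp_j\eta_j$. With $H$ the Shannon entropy and $h$ the binary entropy, the mutual information and capacity are
\begin{align}
I(p,\bt)=H(p_1\tau_1,\ldots,p_N\tau_N,\Lambda)-\sum_jp_jh(\tau_j),\qquad C(\bt)=\max_pI(p,\bt).\label{eq:I}
\end{align}
Both are continuous and convex in $\bt$ \cite{BF}, and $C$ is symmetric. We state our results for transmission. Those for reflection follow on exchanging $\tau_j$ and $\eta_j$.

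The model prescribes the basis in which photons are sent and detected. Without this prescription, a photon in state $\varrho$ passes through the quantum channel
\begin{align}
\Gamma(\varrho)=t\varrho t^\dagger\oplus\tr[(1-t^\dagger t)\varrho].
\end{align}
This is one of the generalized erasure channels for which Filippov gave upper and lower capacity bounds \cite{Filippov}. For equal $\tau_j$ it is the ordinary erasure channel, whose capacity is known \cite{Bennett}. Appendix~\ref{app:quantum} proves the following.

\begin{result}\label{r:quantum}
Encode a message in arbitrary, possibly entangled, states of $n$ photons, one per time slot, and make any joint measurement on the output of $\Gamma^{\otimes n}$. Let $p^{(i)}$ be the eigenchannel populations of photon $i$, averaged over messages. The mutual information between message and outcome is at most
\begin{align}
\sum_{i=1}^nI(p^{(i)},\bt)\leq nC(\bt).
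\end{align}
In particular, the unassisted classical capacity of $\Gamma$, for known $t$, equals $C(\bt)$.
\end{result}

All our statements about $C$ therefore apply to this quantum channel as well.

The capacity is found in Ref.~\cite{BF} from a transcendental equation coupling all the eigenvalues, which makes averaging difficult. To avoid this, take a parameter $z>1$ and define
\begin{align}
r_z(\tau)=\left(\frac{1-\tau}{z}\right)^{(1-\tau)/\tau},\qquad
A_z=\sum_j\tau_jr_z(\tau_j),\qquad B_z=\sum_j\eta_jr_z(\tau_j).
\end{align}
The function $r_z$ extends continuously to $r_z(0)=0$ and $r_z(1)=1$. Both $A_z$ and $B_z$ are linear statistics. In Appendix~\ref{app:lin} we show that they control the capacity from both sides.

\begin{result}\label{r:lin}
For every medium and every $z>1$,
\begin{align}
0\leq z+A_z-e^{C}\leq\frac{(B_z-z)^2}{z}.\label{eq:sandwich}
\end{align}
\end{result}

If $z$ can be chosen so that $\bar B_z=z$, the mean remainder is at most $\sigma^2_{B_z}/z$. This is small when $z$ is large and the spectrum is rigid.

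\section{Capacity statistics of the circular ensembles}\label{sec:stats}

Before turning to arbitrary ensembles, we solve a standard case against which bounds can be tested. For a $2N\times2N$ scattering matrix from the circular orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble, the transmission eigenvalues have joint density proportional to \cite{Beenakker}
\begin{align}
\prod_{i<j}|\tau_i-\tau_j|^\beta\prod_j\tau_j^{\beta/2-1}.\label{eq:jacobi}
\end{align}

\begin{result}\label{r:clt}
Fix $\beta\geq1$ in Eq.~(\ref{eq:jacobi}), and measure in either transmission or reflection. For large $N$ there is a unique $z>1$ with $\bar B_z=z$. Put $\mu=z+\bar A_z$. As $N\to\infty$,
\begin{align}
0\leq\log\mu-\bar C&=O(N^{-2}\log^3N),\label{eq:exact}\\
\bar C&=\log N-\tfrac12\log(\pi\log N)+o(1),\label{eq:circmean}\\
\sigma_C^2&\sim\frac{\log N}{2\beta N^2}.
\end{align}
Moreover, $(C-\bar C)/\sigma_C$ converges in law to a standard Gaussian, and the variance of $e^C$ tends to $1/(2\pi\beta)$.
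\end{result}

Thus $e^C$, the effective number of distinguishable modes, grows like $N/\sqrt{\pi\log N}$ while its variance tends to a constant. This resembles universal conductance fluctuations, for which $\sigma_g^2\to1/(8\beta)$ \cite{Beenakker}.

The proof is in Appendix~\ref{app:clt}. Gaussian fluctuations of linear statistics are well known \cite{Politzer,Johansson,LLW}, including for Jacobi ensembles \cite{DP}, and the loop-equation method we use comes from Refs.~\cite{Johansson,LLW}. The new step is the reduction supplied by Eq.~(\ref{eq:sandwich}). We give the remaining argument in full because our test function depends on $N$ and is not smooth at the spectral edge.

\section{Universal bounds on the distribution, mean and variance}\label{sec:bounds}

Let $\hat C$ be the piecewise linear function on $[0,N]$ with values $C_K=\log\min(K+1,N)$ at the integers $K$. In terms of $N$ and $\bar g$, the bounds of Ref.~\cite{BF} are
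\begin{align}
\bar\tau L\leq\bar C\leq\hat C(\bar g),\qquad\sigma_C^2\leq\min(V_1,V_2),\label{eq:BF}
\end{align}
where
\begin{align}
V_1=\max_{\bar\tau L\leq m\leq\hat C(\bar g)}m(L-m),\qquad V_2=\max E[C^2]-(\bar\tau L)^2.
\end{align}
The last maximum is over ensembles with the given $\bar g$. The bound $V_1$ comes from the Bhatia--Davis inequality \cite{BD}.

We first replace these inequalities by a necessary and sufficient condition. Set $U(0)=0$, set $U=L$ on $[N-1,N]$, and let
\begin{align}
U(k+\delta)=\log\left[k+1+\delta(1-\delta)^{(1-\delta)/\delta}\right]\label{eq:U}
\end{align}
for $k=0,\ldots,N-2$ and $0<\delta\leq1$. The last term in the bracket equals $e^{-h(\delta)/\delta}$, which increases strictly from $0$ to $1$. Hence $U$ is a continuous increasing bijection from $[0,N-1]$ to $[0,L]$. Denote its inverse by $\gamma$.

\begin{result}\label{r:law}
The capacities of media with total transmittance $g$ fill exactly the interval
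\begin{align}
gL/N\leq C\leq U(g).\label{eq:pointwise}
\end{align}
A probability measure $\nu$ on $[0,L]$ is the law of $C$ in some ensemble with mean transmittance $\bar g$ if and only if
\begin{align}
\int\gamma(c)\,d\nu(c)\ \leq\ \bar g\ \leq\ \frac NL\int c\,d\nu(c).\label{eq:law}
\end{align}
\end{result}

Every bound on the law of $C$ that uses only $N$ and $\bar g$ is therefore a consequence of Eq.~(\ref{eq:law}). For example, for $0<c<L$ the optimal tail and outage bounds are
\begin{align}
\Pr(C\geq c)\leq\min\left\{1,\frac{\bar g}{\gamma(c)}\right\},\qquad
\Pr(C\leq c)\leq\min\left\{1,\frac{1-\bar\tau}{1-c/L}\right\}.\label{eq:tails}
\end{align}
Reference~\cite{BF} also confines the transmission and reflection capacities $(x,y)$ of an individual medium to the triangle $x,y\leq L\leq x+y$. The set of attainable pairs is exactly
\begin{align}
\{(x,y)\in[0,L]^2:\ x+y\geq L,\ \ \gamma(x)+\gamma(y)\leq N\}.\label{eq:plane}
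\end{align}
These statements are proved in Appendix~\ref{app:law}.

We next treat the variance, for capacity and mutual information together. Let $J$ be either $C$ or $I(p,\cdot)$, where the source $p_1\geq\cdots\geq p_N>0$ is the same for all media in the ensemble. For $K=0,\ldots,N$, let $J_K$ be respectively $C_K$ or
\begin{align}
I_K=H(p_1,\ldots,p_K,\ p_{K+1}+\cdots+p_N).
\end{align}
Let $\hat J$ interpolate the values $J_K$ linearly, and let $\check J(s)=\min\{J(\bt):g=s\}$. For the capacity $\check C(s)=sL/N$. For a general source $\check I(s)$ is the value of a convex minimisation in $N$ variables.

\begin{result}\label{r:var}
Among ensembles with mean transmittance $\bar g$, the smallest and largest values of $\bar J$ are $\check J(\bar g)$ and $\hat J(\bar g)$. The largest value of $\sigma_J^2$ is $V_J(\bar g)$, where $V_J$ is the least concave function on $[0,N]$ lying above the parabolic arcs
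\begin{align}
P_K(x)&=\frac xK\left(1-\frac xK\right)J_K^2,&&0\leq x\leq K,\quad K=1,\ldots,N,\\
Q_s(x)&=\frac{(x-s)(N-x)}{(N-s)^2}\,[J_N-\check J(s)]^2,&&s\leq x\leq N,\quad 0\leq s<N.
\end{align}
For $J=C$ the $N$ arcs $P_K$ suffice, and
\begin{align}
V_C(\bar g)&<\min(V_1,V_2)&&\text{if }N\geq3\text{ and }0<\bar g<(N-1)/2,\label{eq:strict}\\
V_C(\bar g)&=V_1&&\text{if }\bar g\geq(N-1)/2,\label{eq:same}\\
V_C(\bar g)&\sim\tfrac14\log^2\bar g&&\text{as }\bar g\to\infty,\text{ uniformly in }N\geq2\bar g.\label{eq:quarter}
\end{align}
\end{result}

The proof is in Appendix~\ref{app:var}. The expression $\hat I(\bar g)$ solves in closed form the maximisation left to numerics in Ref.~\cite{BF}. When $\bar g\to\infty$ with $\bar g\leq\sqrt N$, both $V_1$ and $V_2$ are at least $(1-o(1))\log^2\bar g$, so Eq.~(\ref{eq:quarter}) gains a factor of four. For $N=100$ and $\bar g=5$, the values are $V_1\approx5.04$, $V_2\approx3.16$ and $V_C\approx1.74$.

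These results cannot be improved using $N$ and $\bar g$ alone. Further spectral averages, however, can be used without assuming any form for the ensemble (Appendix~\ref{app:lin}).

\begin{result}\label{r:spec}
For any ensemble and any $z>1$, put $\mu=z+\bar A_z$. Then
\begin{align}
\bar C&\leq\log\mu,\label{eq:specmean}\\
\sigma_C^2+(\log\mu-\bar C)^2&\leq\left(\frac{\log\mu}{\mu-1}\right)^2\left(\sigma_{A_z}+\frac{\|B_z-z\|_4^2}{z}\right)^2.\label{eq:specvar}
\end{align}
In particular, for every real $s\geq1$,
\begin{align}
\bar C\leq\log\left(e^{s-1}+E\tr[(t^\dagger t)^s]\right).\label{eq:moments}
\end{align}
\end{result}

Equation~(\ref{eq:specmean}) depends only on the mean eigenvalue density. The case $s=1$ of Eq.~(\ref{eq:moments}) is $\log(1+\bar g)$, which coincides with the upper bound in Eq.~(\ref{eq:BF}) at integer $\bar g\leq N-1$.

Larger $s$ can do better by an unbounded amount. Suppose that the mean density is at most a fixed multiple of Dorokhov's bimodal density $\bar g/(2\tau\sqrt{1-\tau})$, which is the standard description of diffusive transport \cite{Beenakker}. The beta integral then gives $E\tr[(t^\dagger t)^s]=O(\bar g/\sqrt s)$. Taking $s=\frac12\log\bar g$, we obtain, as $\bar g\to\infty$,
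\begin{align}
\bar C\leq\log\bar g-\tfrac12\log\log\bar g+O(1).
\end{align}

For the circular ensembles $\bar g=N/2+O(1)$. By Result~\ref{r:clt}, the upper bound in Eq.~(\ref{eq:BF}) then exceeds the true mean by $\frac12\log\log N+O(1)$, whereas Eq.~(\ref{eq:specmean}) exceeds it by $O(N^{-2}\log^3N)$. The variance bounds $V_1$ and $V_2$ grow like $\log^2N$. By the estimates of Appendix~\ref{app:clt}, Eq.~(\ref{eq:specvar}) instead gives $O(N^{-2}\log^3N)$, which has the correct power of $N$.

\section{Conclusions}\label{sec:conc}

Within the single-photon eigenchannel model, we have found all constraints that the mode number and mean transmittance place on the law of the capacity. We have also found the extreme means and the largest variance of the mutual information of a fixed source. The statements about capacity remain true when photons are entangled across time slots and measured jointly.

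The mean eigenvalue density gives a further universal upper bound, and the fluctuations of two linear statistics control its error. For the circular ensembles this bound is asymptotically exact, and the capacity has Gaussian fluctuations with an explicit variance. For diffusive media we have proved only an upper bound, under a hypothesis on the mean density. A matching limit theorem would need estimates of $A_z$ and $B_z$ in those ensembles.

\appendix

\section{Quantum encodings}\label{app:quantum}

We prove Result~\ref{r:quantum}. Unitary changes of input and output basis make $t=\operatorname{diag}(\sqrt{\tau_j})$. Let message $m$ have probability $w_m$, input state $\varrho_m$ and output $\omega_m=\Gamma^{\otimes n}(\varrho_m)$. Holevo's theorem \cite{Holevo} bounds the information from any measurement by
\[
\mathsf S\Big(\sum_mw_m\omega_m\Big)-\sum_mw_m\mathsf S(\omega_m),
\]
where $\mathsf S$ is the von Neumann entropy. This entropy is subadditive, and is at most the Shannon entropy of the diagonal. The first term is therefore at most
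\[
\sum_iH(p_1^{(i)}\tau_1,\ldots,p_N^{(i)}\tau_N,\Lambda^{(i)}),\qquad\Lambda^{(i)}=\sum_jp_j^{(i)}\eta_j .
\]

Each $\omega_m$ is block diagonal, with one block for each set $T\subseteq\{1,\ldots,n\}$ of transmitted photons. Its entropy is at least the Shannon entropy of the block traces, which are
\[
\sum_{j_1,\ldots,j_n}\langle j_1\ldots j_n|\varrho_m|j_1\ldots j_n\rangle\prod_{i\in T}\tau_{j_i}\prod_{i\notin T}\eta_{j_i}.
\]
This distribution on $T$ is a mixture of product distributions with entropies $\sum_ih(\tau_{j_i})$. Concavity of $H$ gives
\[
\sum_mw_m\mathsf S(\omega_m)\geq\sum_i\sum_jp_j^{(i)}h(\tau_j).
\]
Subtracting and using Eq.~(\ref{eq:I}) proves the bound. Fano's inequality then excludes rates above $C$, while Shannon's coding theorem achieves $C$ with eigenchannel inputs and measurements.

\section{Linearisation and spectral bounds}\label{app:lin}

For Result~\ref{r:lin}, continuity allows us to assume $0<\tau_j<1$. We use the standard relative-entropy criterion for capacity \cite{Gallager}. Let $W_j$ be the output law for input $j$, and let $D$ denote relative entropy. If $D(W_j\|q)=d<\infty$ for every $j$, then
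\begin{align}
I(p,\bt)=d-D\Big(\sum_jp_jW_j\,\Big\|\,q\Big).\label{eq:equalise}
\end{align}
Hence $C\leq d$, with equality if some source has output law $q$.

Write $r_j=r_z(\tau_j)$, $A=A_z$ and $B=B_z$, and take
\[
q=\frac{(\tau_1r_1,\ldots,\tau_Nr_N,z)}{z+A}.
\]
Since $\tau_j\log r_j=\eta_j\log(\eta_j/z)$, we have $D(W_j\|q)=\log(z+A)$ for every $j$. Thus $e^C\leq z+A$.

Now take $p_j=r_j/R$, where $R=A+B$. Equation~(\ref{eq:equalise}) gives $I=\log R-(B/R)\log(B/z)$. Using $e^{-y}\geq1-y$ and then $\log y\leq y-1$,
\[
e^C\geq R-B\log\frac Bz\geq A+B-\frac{B(B-z)}z=z+A-\frac{(B-z)^2}z.
\]
This proves Result~\ref{r:lin}.

For Result~\ref{r:spec}, Jensen's inequality gives $\bar C\leq\log Ee^C\leq\log\mu$. Equation~(\ref{eq:sandwich}) also gives
\[
\|e^C-\mu\|_2\leq\sigma_{A_z}+\|B_z-z\|_4^2/z.
\]
Since $e^C\geq1$, concavity of the logarithm implies $|C-\log\mu|\leq|e^C-\mu|\log\mu/(\mu-1)$. Together these prove Eq.~(\ref{eq:specvar}). Finally, $(1-\tau)/\tau\geq\log(1/\tau)$ implies $r_z(\tau)\leq\tau^{\log z}$. Setting $z=e^{s-1}$ proves Eq.~(\ref{eq:moments}) for $s>1$, and $s=1$ follows by continuity.

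\section{Limit theorem for the circular ensembles}\label{app:clt}

Implied constants in this appendix may depend on $\beta$. Put $\tau_j=\cos^2(\theta_j/2)$ with $\theta_j\in[0,\pi]$. Equation~(\ref{eq:jacobi}) becomes
\[
\rho(\boldsymbol\theta)\propto\prod_{i<j}|\cos\theta_i-\cos\theta_j|^\beta\prod_j\cos^u(\theta_j/2)\sin^v(\theta_j/2),
\]
with $(u,v)=(\beta-1,1)$. Reflection exchanges $u$ and $v$, and the argument covers both cases. Write $S[f]=\sum_jf(\theta_j)$ and $X_k=\sum_j\cos k\theta_j$.

\emph{Concentration.} We use the following standard theorem \cite{Ledoux}. If a probability density on an open convex set satisfies $\operatorname{Hess}(-\log\rho)\geq\kappa>0$, then every $1$-Lipschitz function $G$ obeys $\Pr(|G-EG|>y)\leq2e^{-\kappa y^2/2}$.

On the convex chamber $0<\theta_1<\cdots<\theta_N<\pi$, each difference of cosines factors as $2\sin\frac{\theta_j-\theta_i}2\sin\frac{\theta_j+\theta_i}2$. The second derivative of $-\log\sin(\theta/2)$ is at least $1/4$, and the one-body factors are log-concave. The Hessian form of $-\log\rho$ is therefore at least
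\[
\frac\beta4\sum_{i<j}\left[(y_i-y_j)^2+(y_i+y_j)^2\right]=\frac{\beta(N-1)}2|\mathbf y|^2.
\]
The function $S[f]$ is symmetric and has Lipschitz constant at most $\sqrt N\|f'\|_\infty$. Consequently
\begin{align}
\|S[f]-ES[f]\|_8=O(\|f'\|_\infty).\label{eq:conc}
\end{align}

\emph{Loop equation.} For $k\geq1$,
\[
R_k(\theta,\theta'):=-\frac{\sin k\theta\sin\theta-\sin k\theta'\sin\theta'}{\cos\theta-\cos\theta'}
=\cos k\theta+\cos k\theta'+2\sum_{l=1}^{k-1}\cos l\theta\,\cos(k-l)\theta'.
\]
Indeed, after multiplication by $\cos\theta-\cos\theta'$ the right side telescopes. For smooth $G$, the integral of $\sum_j\partial_j(\rho\,G\sin k\theta_j)$ over $[0,\pi]^N$ is zero, because $\sin k\theta$ vanishes at both endpoints. The pair terms contribute $\beta\sum_{i<j}R_k(\theta_i,\theta_j)$, so
\begin{align}
E\Big[G\Big(\beta NX_k+\beta\sum_{l=1}^{k-1}X_lX_{k-l}+S[w_k]\Big)\Big]=-E\sum_j\sin k\theta_j\,\partial_jG,\label{eq:loop}
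\end{align}
where
\[
w_k(\theta)=k\cos k\theta+\tfrac12\sin k\theta\left(v\cot\tfrac\theta2-u\tan\tfrac\theta2\right)-\tfrac\beta2R_k(\theta,\theta).
\]
This is a trigonometric polynomial of degree at most $k$, with $\|w_k\|_\infty=O(k)$. Bernstein's inequality gives $\|w_k'\|_\infty=O(k^2)$.

Taking $G=1$ and using Eq.~(\ref{eq:conc}), we find a constant $c_0$ such that
\[
\|X_k\|_4\leq c_0k+\frac1N\sum_{l=1}^{k-1}\|X_l\|_4\|X_{k-l}\|_4.
\]
Induction gives $\|X_k\|_4\leq2c_0k$ while $4c_0k^2\leq N$. For larger $k$ we have $|X_k|\leq N<4c_0k^2$. Thus, uniformly in $N$ and $k\geq1$,
\begin{align}
\|X_k\|_4=O(k^2).\label{eq:Xk}
\end{align}
In particular $\bar g=(N+EX_1)/2=N/2+O(1)$. Applying Eq.~(\ref{eq:loop}) to $G-EG$, and using Eqs.~(\ref{eq:conc}) and (\ref{eq:Xk}), we obtain
\begin{align}
E[(X_k-EX_k)G]=-\frac1{\beta N}E\sum_j\sin k\theta_j\,\partial_jG+O\left(\frac{k^5\|G\|_2}N\right).\label{eq:cov}
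\end{align}

\emph{Choice of $z$.} For a Lipschitz function $f=\sum_{k\geq0}a_k\cos k\theta$, Parseval's identity gives $\sum_kk^2a_k^2\leq2\|f'\|_\infty^2$. Since $|EX_k|=O(\min(k^2,N))$, the Cauchy--Schwarz inequality yields
\begin{align}
ES[f]=\frac N\pi\int_0^\pi f\,d\theta+O(N^{3/4}\|f'\|_\infty).\label{eq:linmean}
\end{align}
Assume $\ell=\log z\geq1$. Put $\eta=\sin^2(\theta/2)$, $\tau=1-\eta$, $x=\tan(\theta/2)$ and $\lambda=\ell+\log(1/\eta)$. Then $A_z=S[\phi]$ and $B_z=S[\psi]$, where $\phi=\tau e^{-\lambda x^2}$ and $\psi=\eta e^{-\lambda x^2}$. Their derivatives in $\theta$ are
\[
\phi'=-\lambda xe^{-\lambda x^2},\qquad\psi'=x(1-\lambda x^2)e^{-\lambda x^2}.
\]
Since $\lambda\geq\ell$ and $x\log(1/\eta)$ is bounded, we have $\|\phi'\|_\infty=O(\sqrt\ell)$ and $\|\psi'\|_\infty=O(1)$. Substituting $x=y/\sqrt\ell$ and using dominated convergence gives, as $\ell\to\infty$,
\[
\frac1\pi\int_0^\pi\phi\,d\theta\sim\frac1{\sqrt{\pi\ell}},\qquad\frac1\pi\int_0^\pi\psi\,d\theta\sim\frac1{2\sqrt\pi\,\ell^{3/2}}.
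\]
The function $\bar B_z-z$ is continuous and strictly decreasing. By Eq.~(\ref{eq:linmean}), for large $N$ it is positive at $N/\log^2N$ and negative at $N/\log N$. Its unique zero lies between these points, and at this zero
\begin{align}
\ell\sim\log N,\qquad\mu\sim N/\sqrt{\pi\log N}.\label{eq:mu}
\end{align}
Equation~(\ref{eq:conc}) gives $\|B_z-z\|_8=O(1)$. Result~\ref{r:lin} therefore implies
\begin{align}
\|e^C-\mu-(A_z-\bar A_z)\|_4=O(1/z),\qquad\|e^C-\mu\|_4=O(\sqrt\ell).\label{eq:reduce}
\end{align}

\emph{Smoothing.} Let $f=e^{-\ell\eta}$. We claim that $\|\phi'-f'\|_\infty\to0$. With $F(\lambda,x)=\lambda xe^{-\lambda x^2}$, we have $\phi'=-F(\lambda,x)$ and $f'=-\sqrt\tau F(\ell,\sqrt\eta)$. For $\eta\geq\ell^{-3/4}$, both have modulus at most $\ell^{5/8}\exp(-\ell^{1/4})$. For $\eta\leq\ell^{-3/4}$, the bounds $|\partial_\lambda F|\leq x$ and $|\partial_xF|\leq\lambda$ give
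\[
|\phi'-f'|\leq x\log(1/\eta)+\ell(x-\sqrt\eta)+\ell\eta^{3/2}=O(\ell^{-1/8}).
\]
This proves the claim. Set $Y=S[f]-ES[f]$. By Eqs.~(\ref{eq:conc}) and (\ref{eq:reduce}), $\|Y\|_2=O(\sqrt\ell)$ and
\begin{align}
\|A_z-\bar A_z-Y\|_2\to0,\qquad\|e^C-\mu-Y\|_2\to0.\label{eq:Y}
\end{align}

\emph{Gaussian limit.} For $k\geq1$ the cosine coefficients of $f$ are $a_k=2e^{-\ell/2}\mathcal I_k(\ell/2)>0$, where $\mathcal I_k$ is the modified Bessel function. Hence $\sum_kk^6a_k=|f^{(6)}(0)|=O(\ell^3)$. The recurrence $2k\mathcal I_k(y)=y[\mathcal I_{k-1}(y)-\mathcal I_{k+1}(y)]$ makes the following sum telescope:
\[
\sum_{k\geq1}ka_k^2=\ell e^{-\ell}\mathcal I_0(\ell/2)\mathcal I_1(\ell/2)\longrightarrow\frac1\pi.
\]
Here we used $\mathcal I_0(y)\sim\mathcal I_1(y)\sim e^y/\sqrt{2\pi y}$.

Take $G=\chi(Y)$ in Eq.~(\ref{eq:cov}), with $\chi$ smooth. Multiplying by $a_k$ and summing gives
\[
E[Y\chi(Y)]=E[Z\chi'(Y)]+O\left(\frac{\ell^3\|\chi(Y)\|_2}N\right),\qquad
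Z=\frac1{2\beta N}\sum_{k,l\geq1}la_ka_l\,(X_{|k-l|}-X_{k+l}).
\]
The terms containing $X_0=N$ sum to $\sum_kka_k^2/(2\beta)$. By Eq.~(\ref{eq:Xk}), the others have total $L^1$ norm $O(\ell^6/N)$. Thus $Z\to1/(2\pi\beta)$ in $L^1$.

The choice $\chi(y)=y$ gives $EY^2\to1/(2\pi\beta)$, and so also $\sigma_{A_z}=O(1)$. The choice $\chi(y)=e^{i\xi y}$ shows that $\Phi(\xi)=Ee^{i\xi Y}$ satisfies
\[
\Phi'(\xi)=-\frac{\xi}{2\pi\beta}\Phi(\xi)+o(1),\qquad\Phi(0)=1,
\]
uniformly on bounded intervals. Therefore $\Phi(\xi)\to e^{-\xi^2/(4\pi\beta)}$. By Eq.~(\ref{eq:Y}), $e^C-\mu$ has the same Gaussian limit and limiting variance as $Y$.

\emph{Return to $C$.} For $\mu\geq e$ and $y\geq1/\mu$, we have $|\log y-(y-1)|\leq4(y-1)^2\log\mu$, as is seen by treating $y\geq1/2$ and $y<1/2$ separately. Apply this with $y=e^C/\mu$. Equations~(\ref{eq:reduce}) and (\ref{eq:Y}) give
\[
\|\mu(C-\log\mu)-Y\|_2\to0.
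\]
This proves the central limit theorem and $\sigma_C^2\sim1/(2\pi\beta\mu^2)$. Taking expectations in the same inequality, and using Eq.~(\ref{eq:specmean}),
\[
0\leq\log\mu-\bar C=O\left(\frac1{z\mu}+\frac{\log\mu}{\mu^2}\right)=O(N^{-2}\log^3N).
\]
Together with Eq.~(\ref{eq:mu}), this completes the proof of Result~\ref{r:clt}.

\section{Attainable capacities and distributions}\label{app:law}

Fix $g$ and consider the polytope $\{\bt\in[0,1]^N:\sum_j\tau_j=g\}$. Since $C$ is symmetric and convex, its minimum is at the flat spectrum $\tau_j=g/N$, where it equals $gL/N$. Its maximum is at a vertex. Every vertex is a permutation of the step spectrum $(1,\ldots,1,\delta,0,\ldots,0)$, with $k$ leading ones and $g=k+\delta$.

If $g\geq N-1$, the output of a step spectrum identifies its input, so $C=L$. If $g=0$ then $C=0$. Otherwise write $g=k+\delta$ with $k\leq N-2$ and $0<\delta\leq1$, and put $r=(1-\delta)^{(1-\delta)/\delta}$. Let $q$ give weights proportional to $1$ on each of the first $k$ outputs, $\delta r$ on the next, and $1$ on ``no photon''. Then $D(W_j\|q)=\log(k+1+\delta r)$ for all $j$. This $q$ is the output law of the source
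\[
p\propto(\underbrace{1,\ldots,1}_k,\ r,\ 1-(1-\delta)r,\ 0,\ldots,0).
\]
Equation~(\ref{eq:equalise}) gives $C=U(g)$. Intermediate values occur by continuity, which proves Eq.~(\ref{eq:pointwise}).

That equation is equivalent to $\gamma(C)\leq g\leq NC/L$. Averaging proves the necessity of Eq.~(\ref{eq:law}). Conversely, draw $c$ from $\nu$. The step spectrum with $g=\gamma(c)$ and the flat spectrum with $g=Nc/L$ both have capacity $c$. This gives two ensembles with capacity law $\nu$, whose mean transmittances are the two ends of Eq.~(\ref{eq:law}). Their mixtures realise every value between.

The tail bounds in Eq.~(\ref{eq:tails}) are Markov's inequality for $g$ and for $N-g$. When below one, the first is attained by mixing the step spectrum of capacity $c$ with $\bt=\mathbf0$. The second is attained by mixing the flat spectrum of capacity $c$ with $\bt=\mathbf1$. When equal to one, they are attained by the deterministic step and flat spectra with $g=\bar g$, respectively.

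For Eq.~(\ref{eq:plane}), necessity follows by applying Eq.~(\ref{eq:pointwise}) to $\bt$ and to $\mathbf1-\bt$. For sufficiency, let $g$ run from $0$ to $N$. The flat spectra trace the segment $x+y=L$, and the step spectra trace the monotone curve $(U(g),U(N-g))$. Both join $(0,L)$ to $(L,0)$, and $x-y$ increases strictly along each.

A point of $[0,L]^2$ satisfies $\gamma(x)+\gamma(y)\leq N$ exactly when $x\leq U(g)$ and $y\leq U(N-g)$ for some $g$. Hence Eq.~(\ref{eq:plane}) is the closed region between the two curves. Linear interpolation between flat and step spectra gives a homotopy of these curves through attainable pairs, with fixed endpoints. The loop formed by the curves has winding number $\pm1$ about each point strictly between them, so the homotopy passes through every such point.

\section{Extremal means and variances}\label{app:var}

\emph{Means.} The symmetric function
\[
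\Delta(x_1,\ldots,x_n)=\Big(\sum_ix_i\Big)\log\Big(\sum_ix_i\Big)-\sum_ix_i\log x_i
\]
is nondecreasing in each nonnegative argument. At a point of $\{0,1\}^N$, we have $I=H(p)-\Delta((p_j)_{j:\tau_j=0})$. With $K$ open channels, $I$ is therefore largest when these are the $K$ most probable ones, and it then equals $I_K$. Moreover,
\[
I_K-I_{K-1}=\Delta(p_K,\ p_{K+1}+\cdots+p_N)
\]
is nonincreasing in $K$ and positive for $K<N$. For either choice of $J$, it follows that $\hat J$ is concave and strictly increasing on $[0,N-1]$, with $J_0=0$ and $J_{N-1}=J_N$. It is thus concave on all of $[0,N]$.

Any $\bt$ is the mean of a random point of $\{0,1\}^N$, whose number $K$ of ones has mean $g$. Convexity of $J$ and concavity of $\hat J$ give
\begin{align}
J(\bt)\leq EJ_K\leq\hat J(g).\label{eq:hat}
\end{align}
Averaging gives $\bar J\leq\hat J(\bar g)$. Equality holds for a mixture of optimal binary spectra at the integers adjacent to $\bar g$. Also $\bar J\geq J(E\bt)\geq\check J(\bar g)$, with equality for a deterministic minimiser.

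\emph{Attainability of the variance.} Let $M(x)$ be the maximum variance at $\bar g=x$, which exists by compactness. The variance of a mixture is at least the average of the component variances, so $M$ is concave. Mixing $\bt=\mathbf0$ with the optimal binary spectrum having $K$ open channels gives the arc $P_K$. Mixing $\bt=\mathbf1$ with a minimiser at $g=s$ gives $Q_s$. Hence $M\geq V_J$.

\emph{Upper bound on the variance.} All arcs lie below $J_N^2/4=P_N(N/2)$. The concave function $V_J$ is thus nondecreasing on $[0,N/2]$ and nonincreasing on $[N/2,N]$.

We use the classical fact that a bounded law $\nu$ with mean $m$ is a mixture of laws with mean $m$, each supported on at most two points of its support. Explicitly, keep any atom at $m$, and give the law on $y<m<y'$ with mean $m$ the weight
\[
\frac{(y'-y)\,d\nu(y)\,d\nu(y')}{\int(y''-m)_+\,d\nu(y'')}.
\]
The variance of $\nu$ is the average of the component variances.

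Suppose first that $\bar g\leq N/2$. Let $\alpha\in[0,N-1]$ solve $\hat J(\alpha)=J$, so that $\alpha\leq g$ by Eq.~(\ref{eq:hat}). Round $\alpha$ randomly to an adjacent integer $K$, preserving its conditional mean. Then $EK\leq\bar g$ and $E[J_K\mid J]=J$, so the variance of $J_K$ is at least $\sigma_J^2$.

Decompose the law of $J_K$ as above. A component with mass $w$ at $J_k$ and $1-w$ at $J_i$, where $i<k$, has variance
\[
w(1-w)(J_k-J_i)^2\leq P_k(x)\leq V_J(x),\qquad x=wk.
\]
Here $x$ is at most the component's mean of $K$. For a one-point component take $x=0$. The average of $x$ is at most $\bar g$, so Jensen's inequality and monotonicity give $\sigma_J^2\leq V_J(\bar g)$.

Now suppose that $\bar g\geq N/2$. Put $b(y)=\max\{g(\bt):J(\bt)\leq y\}$, so that $g\leq b(J)$ and $\check J(b(y))\leq y$. Decompose the law of $J$ itself. For a component with mass $1-w$ at $y$ and $w$ at $y'>y$, put $s=b(y)$. Since $y<J_N$, we have $s<N$. The component variance is at most
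\[
w(1-w)[J_N-\check J(s)]^2=Q_s(x)\leq V_J(x),\qquad x=(1-w)s+wN.
\]
Here $x$ is at least the component's mean of $b(J)$. For a one-point component take $x=N$. The average of $x$ is at least $\bar g$, and again $\sigma_J^2\leq V_J(\bar g)$. Thus $M=V_J$.

\emph{The capacity.} For $J=C$,
\[
Q_s(x)=(x-s)(N-x)L^2/N^2\leq P_N(x),
\]
so the arcs $Q_s$ are redundant. If $\bar g\geq N/2$, then $V_1=P_N(\bar g)\leq V_C(\bar g)\leq V_1$. The arcs $P_{N-1}$ and $P_N$ reach $L^2/4$ at $(N-1)/2$ and $N/2$, so $V_C=V_1=L^2/4$ between those points. This proves Eq.~(\ref{eq:same}).

Let $N\geq3$ and $0<\bar g<(N-1)/2$, and take an ensemble of maximum variance. If $\sigma_C^2=V_1$, equality holds throughout $\sigma_C^2\leq\bar C(L-\bar C)\leq V_1$. This forces $C\in\{0,L\}$ almost surely and $\bar C=\min(\hat C(\bar g),L/2)$. But $C=L$ requires $g\geq N-1$, so
\[
\bar C\leq\frac{L\bar g}{N-1}<\min(\hat C(\bar g),L/2),
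\]
a contradiction. The strict inequality uses the fact that $\hat C$ is concave and not linear on $[0,N-1]$. If instead $\sigma_C^2=V_2$, then $\bar C=\bar\tau L$. Hence $\sigma_C^2\leq P_N(\bar g)<P_{N-1}(\bar g)$, contradicting maximality. This proves Eq.~(\ref{eq:strict}).

Finally, Eq.~(\ref{eq:pointwise}) gives $e^C\leq1+g$. With $m=\frac12\log(1+\bar g)$, Markov's inequality gives $\Pr(C>2m+y)\leq e^{-y}$. Since $|C-m|\leq m+(C-2m)_+$, every ensemble satisfies
\[
\sigma_C\leq\tfrac12\log(1+\bar g)+\sqrt2.
\]
When $N\geq2\bar g$, the arc with $K=\lceil2\bar g\rceil$ gives $V_C(\bar g)\geq(\frac14-o(1))\log^2\bar g$. This proves Eq.~(\ref{eq:quarter}) and completes the proof of Result~\ref{r:var}.

\end{document}
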